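# LOW-ORDER MARGINALS ARE OPTIMAL AFFINE INTERFACES: THE DIMENSION–REGRET TRADE-OFF FOR OVERLAP LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How good can a decision be when the predictor exposes fewer coordinates than exact optimality requires? For symmetric overlap losses on $n$ items, the dimension $D_L$ needed for zero regret is known, and it is the same for affine interfaces and convex surrogates. We extend this theorem to positive regret. For fixed outcome size and decision size proportional to $n$, no affine interface with $o(n^{j+1})$ coordinates has asymptotically smaller worst-case regret than the $j$-wise marginals. At all but finitely many nontrivial regret levels, the minimum affine dimension is therefore $\Theta(n^j)$ for an integer $j$. A second bound, valid for all cardinalities, converts every shortfall from $D_L$ into explicit regret. For convex surrogates, the optimal asymptotic regret in every dimension from $n-1$ to $o(n^2/\log^2 n)$ equals the integrality gap of the basic linear relaxation. Finally, the two dimensions can differ by an arbitrary polynomial at positive regret: a convex surrogate may need only $n-1$ coordinates where affine interfaces need $\Omega(n^{j+1})$, for any prescribed $j$.

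## 1 INTRODUCTION

A predictor that feeds an optimizer passes on a summary of the outcome distribution, and the size of this summary limits the quality of the decision. Anonymous (2027) found the smallest size permitting exactly optimal decisions for losses $L(S,e)=\ell(|S\cap e|)$, where the decision $S$ contains $K$ of $n$ items and the outcome $e$ contains $m$. For affine interfaces and convex calibrated surrogates alike, the answer is the total dimension $D_L$ of the active Johnson layers. That theorem does not determine how much is lost below $D_L$. The regret it certifies depends on the direction that the interface misses, and can be as small as $O(1/\binom nm)$.

Suppose that three of $n$ sites fail, half of the sites can be protected, and the plan succeeds if it covers at least two failures. Exact optimality requires about $n^3/6$ coordinates. This leaves open whether far fewer, well-mixed coordinates could come within one percentage point of the best success probability. Our results show that this accuracy needs at least $(1/5-o(1))D_L$ affine coordinates. With $o(n^3)$ coordinates, the worst-case loss is at least $25-o(1)$ points.

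The general question is the following: given a budget of $d$ coordinates, what is the smallest achievable regret, and which interface achieves it?

For affine interfaces the answer is a staircase, and ordinary marginals attain each step. The proof enlarges a small instance that is hard for marginals by randomly coloring the items. Any given interface of too small a dimension is nearly blind to the enlarged instance, and a vanishing correction makes it exactly blind. Convex surrogates follow a different curve, because the measurements they implicitly make can vary with the distribution.

**Contributions.**

- **Optimality of marginals.** We identify the limiting optimal affine regret throughout $\binom nj-1\le d=o(n^{j+1})$, for every loss profile and every $j$ (Theorem 1).
- **Quantitative necessity at every size.** For all $n,m,K,d$, affine regret is at least one fifth of an explicit spectral tail. The tail is positive exactly when $d<D_L$, so this contains the known minimum-dimension bound (Theorem 2).
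- **An optimal subquadratic surrogate.** The basic linear relaxation is asymptotically optimal among convex surrogates of dimension $o(n^2/\log^2n)$. We also give convex lower bounds at every higher order (Theorem 3).
- **Explicit thresholds and a separation.** Polynomial approximation of the profile determines the thresholds up to constants. The equality of affine and convex dimensions fails at positive regret (Section 6).

## 2 Related Work

Exact sufficiency is the starting point. The closest work is Anonymous (2027), whose setting and Johnson coefficients we use. Bennouna et al. (2026) and Ye et al. (2026) study sufficient measurements for linear programs. At positive regret, Plummer (2026) derives a local, second-order relation between rank and regret. Megow et al. (2026) show that general linear measurements greatly outperform moments in a search problem. Theorem 1 shows that overlap losses behave in the opposite way.

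Table 1: Scope of the closest results.

| Work | Resource | Accuracy | Conclusion |
|---|---|---|---|
| Anonymous (2027) | Affine or convex dimension | Zero regret | Both equal $D_L$ |
| Zhang (2026) | Convex dimension, Jaccard loss | Positive regret | Upper bounds |
| Chou et al. (2021); Fei et al. (2025) | Bits of memory | Approximate optimal value | Threshold given by marginals or a linear program |
| This work | Affine or convex dimension | Positive regret | Optimal affine regret at every order; optimal subquadratic convex regret |

Calibration theory supplies the reduction from convex surrogates to affine slices of the simplex (Ramaswamy & Agarwal, 2016; Finocchiaro et al., 2021). Lemma 4 is a positive-regret form of that reduction. Struminsky et al. (2018) analyze inconsistent quadratic surrogates, and Zhang (2026) constructs approximately consistent surrogates for the Jaccard loss.

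Constraint satisfaction provides precedents for a canonical method being optimal within a large class. Examples concern linear programs (Chan et al., 2016), sketches (Chou et al., 2021), and streaming (Fei et al., 2025; Singer et al., 2026). The planted distributions in Appendix C follow Feldman et al. (2018). These works count inequalities, bits, or noisy queries, whereas our coordinates are exact real numbers and our decoders are unrestricted. Plevrakis et al. (2022) perturb a complete graph within the kernel of exact cut queries to obtain an $\Omega(n)$ bound for Max-Cut. We also use the variance calculation for degenerate U-statistics (Hoeffding, 1948), the singular-value approach to approximate rank (Klivans & Sherstov, 2010), rounding by duality (Carr & Vempala, 2002), and row reweighting (Cohen et al., 2015). Moment inequalities were used to rule out low-dimensional approximation by Malykhin (2022).

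## 3 Predictive Interfaces and Their Regret

Let $1\le m,K<n$, $\Omega_k=\binom{[n]}k$, and $N=|\Omega_m|$. Write $\Delta_n$ for the distributions on $\Omega_m$. Rescale the loss so that the utility $u=1-\ell$ maps $\{0,\dots,m\}$ into $[0,1]$. For any $X\subseteq[n]$, put $u_X(e)=u(|X\cap e|)$. For a distribution $\rho$ on $\Omega_K$, put $u_\rho=\mathbb E_{S\sim\rho}u_S$, and define

$$\mathrm{opt}_n(p)=\max_{S\in\Omega_K}\langle u_S,p\rangle,\qquad \mathrm{Reg}(\rho;p)=\mathrm{opt}_n(p)-\langle u_\rho,p\rangle .$$

Both are 1-Lipschitz in $p$ for the $\ell_1$ norm. By symmetry there is a number $\bar u$ with $\langle u_S,\mathbf 1\rangle=N\bar u$ for all $S\in\Omega_K$, and the uniformly random decision has $u_\rho=\bar u\mathbf 1$.

**Definition 1 (Interface regret).** *The regret of a map $R$ on $\Delta_n$ is*

$$\mathrm{reg}_n(R)=\sup_{z\in R(\Delta_n)}\ \min_\rho\ \sup_{p:R(p)=z}\mathrm{Reg}(\rho;p).$$

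*Its infimum over affine maps $R(p)=Mp+c\in\mathbb R^d$ is denoted $\mathsf A_n(d)$.*

The decoder may randomize, so all lower bounds also cover deterministic decoders. Zero regret is equivalent to universal Bayes sufficiency, since every decision in the support of a zero-regret $\rho$ is optimal.

The *prefix interface* $T_j$ reports the marginals $\sum_{e\supseteq A}p(e)$ for $|A|=j$. These determine all lower marginals and have a fixed sum, so $\binom nj-1$ coordinates suffice to report them.

We use two facts from Anonymous (2027, Section 3.1 and Theorem 1). First, the matrix with rows $u_S-\bar u\mathbf 1$ has rank $D_L$. Its nonzero singular values are the numbers $|\lambda_j|$ of the active Johnson layers $V_j$, each with multiplicity $\dim V_j=\binom nj-\binom n{j-1}$. Second, suppose that $u(q)=c_r\binom qr+(\text{lower-degree terms})$ has degree $r\ge1$ on $\{0,\dots,m\}$ and that $m\le\min(K,n-K)$. Then

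$$\lambda_j=0\quad(j>r),\qquad \lambda_r^2=c_r^2\binom{n-2r}{K-r}\binom{n-2r}{m-r}.\tag{1}$$

Throughout, $u$ is nonconstant and $r$ is its degree.

**Lemma 1 (Indistinguishable families).** *If $R(p_1)=\dots=R(p_t)$ and $\mu$ is a probability vector, then*

$$\mathrm{reg}_n(R)\ge\sum_i\mu_i\,\mathrm{opt}_n(p_i)-\mathrm{opt}_n\Big(\sum_i\mu_ip_i\Big).\tag{2}$$

*For affine $R$, the supremum of the right side over all such families equals $\mathrm{reg}_n(R)$.*

*Proof.* The right side is $\min_\rho\sum_i\mu_i\mathrm{Reg}(\rho;p_i)$, which gives (2). A fiber of an affine map is a polytope, and regret is convex in $p$. The minimax theorem for the finite game between decisions and vertices of the fiber gives equality. □

### 3.1 Changing the number of items

Asymptotic statements refer to the *proportional regime*: $m$ and $u$ are fixed, $n\to\infty$, and $K=K_n$ satisfies $K_n/n\to\kappa\in(0,1)$. Implicit constants never depend on $n$, the interface, or the surrogate.

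For $y\in[0,1]^m$, let $\mathrm{Ber}(y)$ be the product law on $\{0,1\}^m$ with mean $y$, and let $U(y)=\mathbb E_{Y\sim\mathrm{Ber}(y)}u(|Y|)$. Write $x_e$ for the restriction of $x\in[0,1]^n$ to $e$, and put $k=\min(K,n-K)$.

**Lemma 2 (Rounding).** *For every $x\in[0,1]^n$ there is a distribution $\rho$ on $\Omega_K$ such that, for all $e$,*

$$|u_\rho(e)-U(x_e)|\le \frac mk\Big(\Big|\sum_ix_i-K\Big|+\sqrt n\Big).$$

*Proof.* Draw $X$ by including each $i$ independently with probability $x_i$. Delete or add a uniformly random set of $\big||X|-K\big|$ items to reach size $K$. Given $X$, each item changes status with probability at most $\big||X|-K\big|/k$. Take a union bound over $e$ and use $\operatorname{Var}|X|\le n$. □

Let $b>m$, let $\pi:[n]\to[b]$ be a surjective coloring, and let $p\in\Delta_b$. Define $p^\pi\in\Delta_n$ by drawing $f\sim p$ and then one uniform item of each color in $f$. This operation is linear in $p$. A sequence of colorings is *balanced* if every class has size $(1+o(1))n/b$. Put

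$$\delta_b=\frac{m\,(|\kappa b-K_b|+\sqrt b)}{\min\{K_b,\ b-K_b,\ \kappa b,\ (1-\kappa)b\}},\qquad\text{so that }\delta_b\to0 .$$

**Lemma 3 (Enlargement).** *For fixed $b$ and $p\in\Delta_b$, and balanced colorings,*

$$|\mathrm{opt}_n(p^\pi)-\mathrm{opt}_b(p)|\le\delta_b+o(1).$$

*Proof.* For $S\in\Omega_K$, let $x_c$ be the fraction of color class $c$ lying in $S$. Then $\langle u_S,p^\pi\rangle=\sum_fp(f)U(x_f)$, and $\sum_cx_c=\kappa b+o(1)$ uniformly in $S$. Lemma 2 on $b$ items gives the upper bound on $\mathrm{opt}_n(p^\pi)$.

Conversely, let $X$ be the preimage of an optimal decision for $p$. Then $\langle u_X,p^\pi\rangle=\mathrm{opt}_b(p)$ and $|X|/n\to K_b/b$. Apply Lemma 2 on $n$ items to the indicator of $X$. □

## 4 Low-Order Marginals: Optimality and Necessity

### 4.1 Optimality among all affine interfaces

**Theorem 1 (Optimality of marginals).** *For each $0\le j\le m$, the limit $\alpha_j=\lim_n\mathrm{reg}_n(T_j)$ exists. If $d_n=o(n^{j+1})$, then $\liminf_n\mathsf A_n(d_n)\ge\alpha_j$. Consequently,*

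$$\mathsf A_n(d_n)\longrightarrow\alpha_j\qquad\text{whenever}\qquad\binom nj-1\le d_n=o(n^{j+1}).\tag{3}$$

*Proof.* Fix $b>m$, distributions $p_1,\dots,p_t\in\Delta_b$ with equal $j$-wise marginals, and weights $\mu_i$. Let $G$ be the right side of (2) for this family. Consider any sequence of affine interfaces $R_n(p)=M_np+c_n$ of dimension $d_n=o(n^{j+1})$. Let $P$ be the orthogonal projection onto the span of $\mathbf 1$ and the rows of $M_n$.

**Random enlargement.** Choose the colors $\pi(1),\dots,\pi(n)\in[b]$ independently and uniformly. For a real function $h$ on the $m$-subsets of $[b]$, define

$$(\Lambda h)(e)=\frac{b^m}{m!\,N}\,h(\pi(e))$$

if $\pi$ is injective on $e$, and $(\Lambda h)(e)=0$ otherwise. If the classes have sizes $n_c>0$, then for $p\in\Delta_b$,

$$(\Lambda p)(e)=p^\pi(e)\,\frac{b^m}{m!\,N}\prod_{c\in\pi(e)}n_c .$$

Hence $\|\Lambda p-p^\pi\|_1\to0$ along balanced colorings.

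**The interface sees little of each difference.** Let $h=p_i-p_1$, and let $A\subseteq e$ have size at most $j$. Condition on $\pi|_A$. If $\pi$ is not injective on $A$, then $(\Lambda h)(e)=0$. Otherwise its conditional mean is a multiple of $\sum_{f\supseteq\pi(A)}h(f)$, which is zero because the marginals agree.

The entries $(\Lambda h)(e)$ and $(\Lambda h)(e')$ are independent given $\pi|_{e\cap e'}$. Thus the matrix $\Sigma=\mathbb E(\Lambda h)(\Lambda h)^\top$ satisfies $\Sigma_{ee'}=0$ whenever $|e\cap e'|\le j$. Each row has $O(N/n^{j+1})$ remaining entries, each of size $O(N^{-2})$. The operator norm of this symmetric matrix is therefore $O(1/(Nn^{j+1}))$, and

$$\mathbb E\|P\Lambda h\|_1^2\le N\,\mathbb E\|P\Lambda h\|_2^2=N\operatorname{tr}(P\Sigma)=O\Big(\frac{d_n+1}{n^{j+1}}\Big)\longrightarrow0 .$$

Since $b$ and $t$ are fixed, Markov's inequality and the law of large numbers give a balanced sequence of colorings along which every $y_i=P\Lambda(p_i-p_1)$ satisfies $\|y_i\|_1\to0$.

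**Exact indistinguishability.** Taking absolute values coordinatewise, define

$$s=\sum_i|y_i|,\qquad Z=\|\Lambda p_1+s\|_1,\qquad \widetilde p_i=\frac{\Lambda p_i-y_i+s}{Z}.$$

Each $\widetilde p_i$ is nonnegative, and $\widetilde p_1$ has unit mass because $y_1=0$. Moreover,

$$Z(\widetilde p_i-\widetilde p_1)=(I-P)\Lambda(p_i-p_1)$$

is orthogonal to $\mathbf 1$ and to the rows of $M_n$. All the $\widetilde p_i$ are therefore distributions with the same interface output. Since $Z\to1$, we also have $\|\widetilde p_i-p_i^\pi\|_1\to0$.

**Passing to the limit.** Lemmas 1 and 3 give $\liminf_n\mathrm{reg}_n(R_n)\ge G-2\delta_b$. The interfaces were arbitrary. Taking the supremum over families and using Lemma 1 again yields

$$\liminf_n\mathsf A_n(d_n)\ge\mathrm{reg}_b(T_j)-2\delta_b .$$

Hence $\liminf_n\mathsf A_n(d_n)\ge\limsup_b\mathrm{reg}_b(T_j)$. For $d_n=\binom nj-1$, we have $\mathsf A_n(d_n)\le\mathrm{reg}_n(T_j)$, so the limit $\alpha_j$ exists. The upper bound in (3) is attained by $T_j$. □

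### 4.2 The decision cost of missing coordinates

The next bound needs no asymptotic regime. List the numbers $|\lambda_j|/\sqrt{N|\Omega_K|}$ of the active layers, with multiplicity, as $\sigma_1\ge\dots\ge\sigma_{D_L}>0$.

**Theorem 2 (Spectral necessity).** *For all $n,m,K,u$, and $d$,*

$$\mathsf A_n(d)\ge\frac15\sum_{i>d}\sigma_i^2 .\tag{4}$$

*Proof.* Given $M$ with $d$ rows, subtract from each row its mean, and let $P$ project onto the span of the resulting vectors. Put $a_S=u_S-\bar u\mathbf 1$. By the Eckart–Young theorem, the average of $\|(I-P)a_S\|_2^2/N$ over $S$ is at least $\sum_{i>d}\sigma_i^2$. Choose $S$ attaining at least the average, and set

$$h=(I-P)a_S,\qquad \tau=\|h\|_2^2/N\le1.$$

Then $h\perp\mathbf 1$, $Mh=0$, and $\langle a_S,h\rangle=N\tau$.

Let $s=(|h|-1)_+$ coordinatewise. Since $s\le h^2/4$, we have $\|s\|_1\le N\tau/4$ and $Z:=N+\|s\|_1\le5N/4$. The vectors $p^\pm=(\mathbf 1+s\pm h)/Z$ are distributions with the same interface output. Compare any $\rho$ with $S$ under $p^+$, and with the uniformly random decision under $p^-$:

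$$
\begin{aligned}
Z\big[\mathrm{Reg}(\rho;p^+)+\mathrm{Reg}(\rho;p^-)\big]
&\ge\langle u_S+\bar u\mathbf 1-2u_\rho,\ \mathbf 1+s\rangle+\langle a_S,h\rangle\\
&\ge-2\|s\|_1+N\tau\ \ge\ N\tau/2 .
\end{aligned}
$$

One of the two regrets is at least $\tau/5$. □

### 4.3 Minimum dimension at a prescribed regret

Let $D_n(\varepsilon)=\min\{d:\mathsf A_n(d)\le\varepsilon\}$ and $w=c_r^2\binom mr(\kappa(1-\kappa))^r$.

**Corollary 1 (Minimum affine dimension).** *The thresholds satisfy $\alpha_0\ge\dots\ge\alpha_{r-1}>\alpha_r=0$. Moreover,*

$$D_n(\varepsilon)=\Theta(n^j)\quad\text{if }\alpha_j<\varepsilon<\alpha_{j-1},\qquad\text{and}\qquad \liminf_n\frac{D_n(\varepsilon)}{D_L}\ge1-\frac{5\varepsilon}{w}\quad\text{for all }\varepsilon\ge0.$$

*Proof.* The thresholds are nonincreasing because $T_j$ determines $T_{j-1}$. The identity

$$\binom{|S\cap e|}{a}=\sum_{A\subseteq S,\ |A|=a}\mathbf 1\{A\subseteq e\}\tag{5}$$

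shows that $T_r$ determines all expected utilities, so $\alpha_r=0$.

If $\varepsilon>\alpha_j$, then $T_j$ suffices for large $n$. If $D_n(\varepsilon)=o(n^j)$ along a subsequence, apply Theorem 1 with these dimensions on the subsequence and zero elsewhere. This gives $\varepsilon\ge\alpha_{j-1}$.

By (1), $D_L\sim\dim V_r\sim\binom nr$ and $\lambda_r^2\dim V_r/(N|\Omega_K|)\to w$. The tail in (4) contains at least $\dim V_r-d$ terms from $V_r$. Hence $\mathsf A_n(d)\ge\frac w5(1-d/D_L)-o(1)$, uniformly for $d\le D_L$. This proves the last inequality and $\alpha_{r-1}\ge w/5$. □

## 5 Convex Learning at Positive Regret

A $d$-dimensional convex surrogate consists of a nonempty convex set $\mathcal C\subseteq\mathbb R^d$, convex functions $\psi_e:\mathcal C\to[0,\infty)$, and a link $z\mapsto\rho_z$. Write $\mathrm{Reg}_\psi(z;p)$ for the excess of $\sum_ep(e)\psi_e(z)$ over its infimum on $\mathcal C$.

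**Definition 2 (Regret floor).** *The floor of a surrogate is the supremum of $\limsup_t\mathrm{Reg}(\rho_{z_t};p)$ over all $p$ and all sequences with $\mathrm{Reg}_\psi(z_t;p)\to0$. The infimum of the floors in dimension $d$ is denoted $\mathsf C_n(d)$.*

Calibrated surrogates have floor zero. Also $\mathsf C_n(d)\le\mathsf A_n(d)$. To see this, use squared distance to the columns of $M$ on $\mathcal C=M\Delta_n$, with the optimal decoder as link. The excess risk is $\|z-Mp\|_2^2$. By Hoffman's (1952) error bound, the distance from $p$ to the fiber over $z$ is at most a constant, depending only on $M$, times $\|z-Mp\|_2$. Lipschitz continuity of regret then bounds the floor by the interface regret.

Let $\widehat u_j(y)$ be the maximum of $\mathbb E_{Y\sim\nu}u(|Y|)$ over laws $\nu\ll\mathrm{Ber}(y)$ that agree with $\mathrm{Ber}(y)$ on every set of $j$ coordinates. Absolute continuity is automatic for $j\ge1$. With $H_n=\{x\in[0,1]^n:\sum_ix_i=K\}$, define

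$$\gamma_j(n)=\sup_{p\in\Delta_n,\ x\in H_n}\Big\{\sum_ep(e)\widehat u_j(x_e)-\mathrm{opt}_n(p)\Big\},\qquad\gamma_j=\limsup_n\gamma_j(n).$$

The function $\widehat u_1$ is the concave closure of the utility, and $\gamma_1(n)$ is the additive integrality gap of the basic linear relaxation.

**Theorem 3 (Convex dimension and regret).**

*(a) If $0\le j\le m$ and $d_n=o((n/\log n)^{j+1})$, then $\liminf_n\mathsf C_n(d_n)\ge\gamma_j$.*

*(b) The surrogate $\psi_e(x)=1-\widehat u_1(x_e)$ on $H_n$ has a link satisfying $\mathrm{Reg}(\rho_x;p)\le\gamma_1(n)+\mathrm{Reg}_\psi(x;p)$. Consequently,*

$$\mathsf C_n(d_n)\longrightarrow\gamma_1\qquad\text{whenever}\qquad n-1\le d_n=o(n^2/\log^2n).\tag{6}$$

*(c) For fixed $\theta\in(0,1)$ and $d_n\le(1-\theta)D_L$, we have $\mathsf C_n(d_n)=\Omega((\log n)^{-r/2})$.*

*Proof.* Appendices A–C prove (a) and (c). For (b), fix $x\in H_n$. The minimax theorem gives

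$$\min_\rho\max_p\sum_ep(e)\big(\widehat u_1(x_e)-u_\rho(e)\big)=\max_p\Big\{\sum_ep(e)\widehat u_1(x_e)-\mathrm{opt}_n(p)\Big\}\le\gamma_1(n).$$

Let $\rho_x$ attain the minimum. Since $\widehat u_1$ agrees with the utility at integral points,

$$\mathrm{opt}_n(p)\le\sum_ep(e)\widehat u_1(x_e)+\mathrm{Reg}_\psi(x;p)\le\langle u_{\rho_x},p\rangle+\gamma_1(n)+\mathrm{Reg}_\psi(x;p).$$

The set $H_n$ has dimension $n-1$. Combining this bound with (a) for $j=1$ proves (6). □

## 6 Examples: From Loss Profiles to Regret Thresholds

### 6.1 How large are the thresholds?

Let $E_j$ be the least uniform error in approximating $u$ on $\{0,\dots,m\}$ by a polynomial of degree at most $j$. Let $\beta_j$ be the maximum of $\mathbb Eu(Q)-\mathbb Eu(\mathrm{Bin}(m,\kappa))$ over $\{0,\dots,m\}$-valued $Q$ whose first $j$ moments match those of $\mathrm{Bin}(m,\kappa)$. Both are values of linear programs of size $O(m)$.

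**Proposition 1 (Bounds from the scalar profile).** *With $\kappa_*=\min(\kappa,1-\kappa)$,*

$$2\kappa_*^mE_j\le\beta_j\le\gamma_j\le\alpha_j\le2E_j,\qquad\alpha_0=\max u-\mathbb Eu(\mathrm{Bin}(m,\kappa)).$$

*Proof.* By duality, some $h\in\mathbb R^{m+1}$ is orthogonal to polynomials of degree at most $j$ and satisfies $\|h\|_1\le1$ and $\langle h,u\rangle=E_j$. Its entries sum to zero, so $\|h\|_\infty\le1/2$. Every binomial probability is at least $\kappa_*^m$. Adding $2\kappa_*^mh$ to the binomial law proves the first inequality.

Now write the optimal law for $\beta_j$ as $\mathrm{Bin}(m,\kappa)+h'$. For fixed $\eta\in(0,1)$ and large $n$, the vector $\mathrm{Bin}(m,K/n)+(1-\eta)h'$ is a probability law. The exchangeable law on $\{0,1\}^m$ with this weight distribution has the $j$-wise marginals of $\mathrm{Ber}(K/n,\dots,K/n)$. Taking $p$ uniform and $x\equiv K/n$ gives $\gamma_j\ge(1-\eta)\beta_j$.

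Theorem 3(a) and $\mathsf C_n\le\mathsf A_n$ give $\gamma_j\le\alpha_j$. By (5), a decoder for $T_j$ can maximize the expectation of the best degree-$j$ approximation, with regret at most $2E_j$. Finally, a uniformly random decision has regret at most $\max u-\bar u$, which tends to $\beta_0$. □

**Parity.** Let $u(q)=\mathbf 1\{q\text{ odd}\}$ and $\kappa=1/2$. Conditioning $m$ fair bits on odd parity preserves their $(m-1)$-wise marginals. Hence $\alpha_j=\gamma_j=1/2$ for all $j<m$. In the worst case, an affine interface of dimension $o(D_L)$ is asymptotically no better than guessing.

**Three-item majority.** Let $m=3$, $u(q)=\mathbf 1\{q\ge2\}$, and $\kappa=1/2$. The law with masses $1/4$ at $0$ and $3/4$ at $2$ matches two binomial moments, so $\alpha_2\ge\gamma_2\ge1/4$. Also $c_3=-2$ and $w=1/16$, so $D_n(\varepsilon)\ge(1-80\varepsilon-o(1))D_L$. These are the figures quoted in Section 1.

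**All-or-nothing reward.** Let $u(q)=\mathbf 1\{q=m\}$, $m\ge2$, and $\kappa\le1/2$. The optimal convex regret in (6) is

$$\gamma_1=\max_{0\le t\le1}(t-t^m)=(m-1)\,m^{-m/(m-1)}.$$

Indeed, Lemma 2 gives $\gamma_1\le\max_y(\widehat u_1(y)-U(y))$. Here $\widehat u_1(y)=\min_iy_i$ and $U(y)=\prod_iy_i$, which proves the upper bound. The maximizer $t=m^{-1/(m-1)}$ is at least $1/2$. For the lower bound, take $p$ uniform on the $m$-subsets of $n'=\min(n,\lfloor K/t\rfloor)$ items, with $x=K/n'$ on these items and zero elsewhere. The relaxed value tends to $t$ and the optimum to $t^m$.

### 6.2 Do affine and convex dimensions still agree?

**Corollary 2 (Separation by an arbitrary polynomial).** *For every $j$ there are $m$ and $\varepsilon>0$ such that, for $u(q)=1-|q/m-5/8|$ and $\kappa=1/2$,*

$$\mathsf C_n(n-1)<\varepsilon\quad\text{for all large }n,\qquad\text{whereas}\qquad D_n(\varepsilon)=\Omega(n^{j+1}).$$

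*Proof.* Let $\bar y$ be the mean coordinate of $y$. Jensen's inequality gives $\widehat u_1(y)\le1-|\bar y-5/8|$. The variance bound for independent bits gives $U(y)\ge1-|\bar y-5/8|-1/(2\sqrt m)$. Thus $\gamma_1\le1/(2\sqrt m)$ by Lemma 2.

We next construct two laws on $[0,1]$ with equal moments. Put $g_0(z)=z\operatorname{sign}(z-1/\sqrt2)$, which integrates to zero. Let $g\ne0$ be the residual of its $L_2$ projection onto polynomials of degree at most $j$. The laws $d\nu^\pm=(1\pm g/\|g\|_\infty)\,dz$ share their first $j$ moments. The convex functions

$$\phi^\pm(s)=\frac12\int_0^1|sz-1/4|\,d\nu^\pm(z),\qquad -1\le s\le1,$$

have derivatives $\pm\|g\|_2^2/(2\|g\|_\infty)$ at $s=\sqrt2/4$. They therefore have no common minimizer, and

$$\zeta:=\min_s\tfrac12\big(\phi^+(s)+\phi^-(s)\big)-\tfrac12\big(\min\phi^++\min\phi^-\big)>0 .$$

The number $\zeta$ does not depend on $m$. Choose $m\ge j$ with $\zeta>2/\sqrt m$.

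Split the items into two halves, with sizes differing by at most one. To draw from $p^\pm$, first draw $z\sim\nu^\pm$ and $Y\sim\mathrm{Bin}(m,(1+z)/2)$. Then choose a uniform $Y$-subset of the first half and a uniform $(m-Y)$-subset of the second. Given $z$, a $j$-set with $a$ items in the first half is included with probability proportional to $(1+z)^a(1-z)^{j-a}$. Hence $T_j(p^+)=T_j(p^-)$.

Consider a decision containing a fraction $(1+s)/2$ of the first half. Given $z$, its overlap is within $o(1)$ of $\mathrm{Bin}(m,(1+sz)/2)$ in total variation, uniformly in $s$ and $z$. Up to $o(1)$, its expected loss thus lies between $\phi^\pm(s)$ and $\phi^\pm(s)+1/(2\sqrt m)$. The attainable values of $s$ become dense in $[-1,1]$, so Lemma 1 gives $\alpha_j\ge\zeta-1/(2\sqrt m)$.

For $\varepsilon=1/\sqrt m$ we obtain $\gamma_1<\varepsilon<\alpha_j$. Theorems 3(b) and 1 give the two conclusions. □

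## 7 Discussion and Implications

At zero regret, the active subspace settles both what to expose and how to learn it. At positive regret these choices separate. Squared-loss regression on fixed targets produces an affine interface. With a budget in the range (3), no choice of targets asymptotically improves on the $j$-wise marginals in the worst case. A different convex objective can improve on them, and Corollary 2 shows that the saving can exceed any fixed power of $n$.

**Limitations.** Apart from Theorem 2 and the transfer inequality in Theorem 3(b), the main results assume the proportional regime. Attaining the exact constants uses randomized decoders, with no claim of computational efficiency. The thresholds $\alpha_j$ are limits, which we evaluate in closed form only in special cases. We do not determine the exact regret within the transitions $d=\Theta(n^j)$. For convex surrogates, it remains open whether the logarithms can be removed and whether $\gamma_j$ is attained in general for $j\ge2$.

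## Reproducibility statement

No result relies on numerical computation. The main text and Appendices A–C contain all proofs, apart from standard theorems and the cited results stated where they are used.

## References

Anonymous. Decision-sufficient predictive representations for symmetric fixed-cardinality losses. Submission to *ICLR*, 2027.

O. Bennouna, A. Bennouna, S. Amin, and A. Ozdaglar. What data enables optimal decisions? An exact characterization for linear optimization. *NeurIPS* 38, 2026.

R. Carr and S. Vempala. Randomized metarounding. *Random Structures & Algorithms*, 20(3), 2002.

S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM*, 63(4), 2016.

C.-N. Chou, A. Golovnev, M. Sudan, and S. Velusamy. Sketching approximability of all finite CSPs. arXiv:2105.01161, 2021.

M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015. arXiv:1408.5099.

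Y. Fei, D. Minzer, and S. Wang. A dichotomy theorem for multi-pass streaming CSPs. arXiv:2509.11399, 2025.

V. Feldman, W. Perkins, and S. Vempala. On the complexity of random satisfiability problems with planted solutions. *SIAM Journal on Computing*, 47(4), 2018.

J. Finocchiaro, R. Frongillo, and B. Waggoner. Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218, 2021.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19(3), 1948.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49(4), 1952.

A. R. Klivans and A. A. Sherstov. Lower bounds for agnostic learning via approximate rank. *Computational Complexity*, 19(4), 2010.

Y. Malykhin. Widths and rigidity. Preprint, 2022.

N. Megow, C. Stein, and J. Verschae. Distributionally robust search: The power of information and the limits of moments. arXiv:2611.04559, 2026.

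R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

O. Plevrakis, S. Ragavan, and S. M. Weinberg. On the cut-query complexity of approximating max-cut. arXiv:2211.04506, 2022.

S. Plummer. Decision-sufficient posterior approximation. arXiv:2610.11038, 2026.

H. G. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 17(14), 2016.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

N. G. Singer, M. Tulsiani, and S. Velusamy. Optimal single-pass streaming lower bounds for approximating CSPs. arXiv:2604.08731, 2026.

K. Struminsky, S. Lacoste-Julien, and A. Osokin. Quantifying learning guarantees for convex but inconsistent surrogates. arXiv:1810.11544, 2018.

Y. Ye, S. Amin, and A. Ozdaglar. Learning decision-sufficient representations for linear optimization. arXiv:2603.18551, 2026.

M. Zhang. Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549, 2026.

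## A AFFINE SLICES OF A CONVEX SURROGATE

A convex surrogate must serve a whole slice of the simplex with one randomized decision.

**Lemma 4.** *Let a $d$-dimensional convex surrogate have floor $\varepsilon$, and let $p_0\in\Delta_n$ have support $F$. There are vectors $g_e\in\mathbb R^d$, $e\in F$, and a distribution $\rho$ with the following property. Every $p\in\Delta_n$ supported in $F$ with $\sum_e(p(e)-p_0(e))g_e=0$ satisfies $\mathrm{Reg}(\rho;p)\le\varepsilon$.*

*Proof.* For proper convex functions whose domains have a common relative-interior point, the conjugate of the sum is the infimal convolution of the conjugates, and the infimum is attained (Rockafellar, 1970, Theorem 16.4). Apply this at the origin to the functions $p_0(e)\psi_e$, extended by $+\infty$ outside $\mathcal C$. It gives affine minorants $l_e\le\psi_e$ with

$$\sum_{e\in F}p_0(e)\,l_e\equiv\inf_{z\in\mathcal C}\sum_{e\in F}p_0(e)\psi_e(z).$$

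Let $g_e$ be the gradient of $l_e$. For $p$ as in the statement, $\sum_ep(e)l_e$ is a constant minorant of its surrogate risk. Therefore

$$\mathrm{Reg}_\psi(z;p)\le\sum_ep(e)(\psi_e-l_e)(z)\le\Big(\max_{e\in F}\frac{p(e)}{p_0(e)}\Big)\mathrm{Reg}_\psi(z;p_0).$$

A minimizing sequence $z_t$ for $p_0$ is thus minimizing for every such $p$. Take $\rho$ to be a limit point of $\rho_{z_t}$. □

## B UNIFORMLY SMALL CORRECTIONS

The slice in Lemma 4 depends on $p_0$. We therefore cannot restore nonnegativity by moving the base point, as in Theorem 1, and need corrections that are small in every coordinate. Two published results provide them.

**Row reweighting** (Cohen et al., 2015, Lemma 1). For a matrix $G$ with $d'$ columns and any $\omega>0$, there is a diagonal matrix $W$ with entries in $[0,1]$ such that at most $d'/\omega$ diagonal entries differ from one, and the orthogonal projection onto the column space of $WG$ has all diagonal entries at most $\omega$.

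**Hypercontractivity** (O'Donnell, 2014, Theorem 10.21). Let $Y$ be a polynomial of degree at most $t$ in independent bits, each taking both values with probability at least $\lambda$. Then $\|Y\|_{L_s}\le(s/\lambda)^{t/2}\|Y\|_{L_2}$ for $s\ge2$.

**Lemma 5.** *Let $n\ge3$, and let $X\subseteq[n]$ include items independently, with probabilities in $\{0,1\}\cup[\lambda,1-\lambda]$. For $e\in F\subseteq\Omega_m$, let $v(e)$ be a function of $X\cap e$ with $|v(e)|\le B$ and*

$$\mathbb E[v(e)\mid X\cap A]=0\qquad\text{for all }A\subseteq e,\ |A|\le j.$$

*Let $P$ be a deterministic orthogonal projection on $\mathbb R^F$ with diagonal entries at most $\omega$. With probability at least $1-1/n$,*

$$\|Pv\|_\infty\le C_{m,B,\lambda}\sqrt{\omega N\,(\log n/n)^{j+1}} .$$

*Proof.* Standardize the nonconstant inclusion indicators to have mean zero and variance one, and let $\chi_A$ be their product over $A$. These products are orthonormal. The assumptions give

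$$v(e)=\sum_{A\subseteq e,\ |A|>j}c_{e,A}\chi_A,\qquad|c_{e,A}|\le B.$$

By Cauchy–Schwarz and $\sum_{e'}P_{ee'}^2=P_{ee}$, the degree-$t$ part of $(Pv)(e)$ has second moment

$$\sum_{|A|=t}\Big(\sum_{e'\supseteq A}P_{ee'}c_{e',A}\Big)^2\le B^2\binom{n-t}{m-t}\binom mtP_{ee}=O(\omega N/n^t).$$

Apply hypercontractivity with $s=(m+1)\log n$ and sum over $j<t\le m$. This bounds $\|(Pv)(e)\|_{L_s}$ by a constant times $\sqrt{\omega N(\log n/n)^{j+1}}$. A random variable exceeds three times its $L_s$ norm in absolute value with probability at most $3^{-s}\le n^{-m-1}$. A union bound over at most $n^m$ outcomes finishes the proof. □

## C CONVEX LOWER BOUNDS: COMPLETE PROOFS

Fix a surrogate of dimension $d_n$ and floor $\varepsilon$. Given a base point $p_0$ and $\eta\in(0,1)$, take $F$, $g_e$, and $\rho$ from Lemma 4. Let $G$ have rows $p_0(e)(1,g_e)$. Reweight it with $\omega=(d_n+1)/(\eta N)$, obtaining $W$ and the projection $P$ onto the column space of $WG$. At most $\eta N$ diagonal entries of $W$ differ from one, and

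$$G^\top W(I-P)=0 .\tag{7}$$

Suppose that $h$ lies in the image of $W(I-P)$ and $h\ge-1$ coordinatewise. By (7), the coordinatewise product $p_0(1+h)$ is a distribution covered by Lemma 4. Applying Lemma 2 to the indicator of any $X\subseteq[n]$ gives

$$\varepsilon\ge\sum_ep_0(e)(1+h(e))\big(u_X(e)-u_\rho(e)\big)-\frac mk\Big(\big||X|-K\big|+\sqrt n\Big).\tag{8}$$

In both applications below, $\rho$, $W$, and $P$ are fixed before $X$ is drawn.

**Proof of Theorem 3(a).** Fix $b>m$, $p\in\Delta_b$, $x\in H_b$, and $\eta\in(0,1)$. For each $m$-set $f\subseteq[b]$, let $\nu_f$ attain $\widehat u_j(x_f)$. Take deterministic balanced colorings and $p_0=p^\pi$, so that $\|p_0\|_\infty=O(1/N)$.

Include item $i$ in $X$ independently with probability $x_{\pi(i)}$. For $e\in F$, identify $e$ with $f=\pi(e)$ and define

$$v(e)=\frac{d\nu_f}{d\,\mathrm{Ber}(x_f)}(X\cap e)-1 .$$

Then $v\ge-1$, and $|v|\le B$ for a constant $B$ depending only on $m$ and $x$. Agreement of the $j$-wise marginals is exactly the conditional-mean assumption of Lemma 5. Since $d_n=o((n/\log n)^{j+1})$, for large $n$ we have $\|Pv\|_\infty\le\eta$ with probability at least $1-1/n$.

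On this event, $h=W(v-Pv)/(1+\eta)$ satisfies $h\ge-1$ and

$$|h(e)-v(e)|\le\eta+B\eta+B\,\mathbf 1\{W_{ee}\ne1\}.$$

Thus $\sum_ep_0(e)|h(e)-v(e)|\le C\eta$, with $C$ independent of $n$ and $\eta$. We may replace $h$ by $v$ in (8) at a cost of $C\eta$. The resulting right side is bounded uniformly in $n$ and $X$, so taking its unconditional expectation costs a further $O(1/n)$.

By construction,

$$\mathbb E\big[(1+v(e))u_X(e)\big]=\widehat u_j(x_{\pi(e)}),\qquad\mathbb Ev(e)=0,\qquad\frac{\mathbb E\big||X|-K\big|}{n}\to\Big|\frac{K_b}{b}-\kappa\Big|.$$

Lemma 3 gives $\langle u_\rho,p_0\rangle\le\mathrm{opt}_b(p)+\delta_b+o(1)$. Hence, uniformly over surrogates,

$$\varepsilon\ge\sum_fp(f)\widehat u_j(x_f)-\mathrm{opt}_b(p)-2\delta_b-C\eta-o(1).$$

Let $n\to\infty$ and then $\eta\to0$, and take the supremum over $p$ and $x$. This yields $\liminf_n\mathsf C_n(d_n)\ge\gamma_j(b)-2\delta_b$. The upper limit as $b\to\infty$ proves (a). □

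**Proof of Theorem 3(c).** Take $p_0$ uniform and $\eta=\theta/4$. Include each item in $X$ independently with probability $y=K/n$. In the notation of Lemma 5, the degree-$r$ part of $u_X(e)$ is $a\,v(e)$, where

$$a=|c_r|\,(y(1-y))^{r/2},\qquad v(e)=\operatorname{sign}(c_r)\sum_{A\subseteq e,\ |A|=r}\chi_A .$$

The positive semidefinite matrix $\mathbb Evv^\top$ has entries $\binom{|e\cap e'|}r$. By (1), applied with both cardinalities equal to $m$, it has eigenvalue $\binom{n-2r}{m-r}$ on $V_r$. Since $P$ has rank at most $d_n+1$,

$$\mathbb E\|(I-P)v\|_2^2\ge(\dim V_r-d_n-1)\binom{n-2r}{m-r}\ge(\theta-o(1))\binom mrN .$$

Also $\mathbb E\|(I-W)v\|_2^2\le\frac\theta4\binom mrN$. The triangle inequality in $L_2$ therefore gives, for large $n$,

$$\mathbb E\|(I-P)Wv\|_2^2\ge\theta N/5 .$$

The vector $Wv$ is uniformly bounded and satisfies Lemma 5 with $j=r-1$, and $\omega N=O(n^r)$. For a sufficiently large constant $C$, set

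$$\Gamma=C(\log n)^{r/2},\qquad h=W(I-P)Wv/\Gamma.$$

Then $\|h\|_\infty\le1$ with probability at least $1-1/n$, and (8) holds on that event. The right side of (8) is uniformly bounded for every $X$, because $\|h\|_1/N\le\|v\|_2/(\Gamma\sqrt N)=O(1)$.

Each entry of $h$ is a linear combination of the $\chi_A$ with $|A|=r$. Consequently, $\mathbb Eh=0$ and

$$\mathbb E\langle u_X,h\rangle=a\,\mathbb E\langle v,h\rangle=\frac a\Gamma\,\mathbb E\|(I-P)Wv\|_2^2\ge\frac{a\theta N}{5\Gamma}.$$

Lemma 2 gives $\mathbb E\langle u_X-u_\rho,p_0\rangle=U(y,\dots,y)-\bar u=O(n^{-1/2})$. The last term of (8) also has expectation $O(n^{-1/2})$. Taking expectations in (8), we conclude that

$$\varepsilon\ge\frac{a\theta}{5\Gamma}-O(n^{-1/2})=\Omega\big((\log n)^{-r/2}\big).\qquad\square$$
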